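# Generalized Singular Value Thresholding under Affine Constraints: Convergence of Weakly Convex ADMM without a Smooth Block

Claude

*Autonomous unpublished manuscript*

### Abstract

This work studies the inexact Augmented Lagrange Multiplier (ALM) method for

$$\min_{\mathbf X}\ \sum_{i=1}^m g(\sigma_i(\mathbf X))\quad\text{s.t.}\quad\mathcal A(\mathbf X)=\mathbf b,$$

where $g$ is concave and nondecreasing with a Lipschitz derivative. This covers the usual rank surrogates except the $\ell_p$-norm. The method is an Alternating Direction Method of Multipliers (ADMM) in which neither block is smooth. We analyze the unmodified ADMM for any two weakly convex blocks, the second one Lipschitz, whose sum is bounded below.

With the penalty $\mu_k=\mu_1k^\alpha$ and $1/2<\alpha\le1$, the KKT residuals tend to zero without any assumption on the iterates. For bounded iterates and under a Łojasiewicz inequality, this holds for all $0<\alpha\le1$, and for $\alpha=1$ the primal sequence converges. This range is sharp. The method can stall when $\alpha>1$. For every nonlinear $g$ there is one $8\times8$ problem on which, for every large fixed penalty, it circles forever from a suitable start.

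With a penalty tuned to $\varepsilon$, the gradient of the Moreau envelope drops below $\varepsilon$ within $O(\varepsilon^{-3})$ iterations. Over Lipschitz weakly convex objectives with affine constraints, no deterministic method based on proximal steps and projections has a better order.

## Introduction

Concave penalties on the singular values approximate the rank more closely than the nuclear norm does. Common choices are the $\ell_p$-norm and the SCAD, Logarithm, MCP, Geman and Laplace penalties. Lu et al. (2015) showed that the proximal operator of such a penalty is obtained by thresholding each singular value. They called it the Generalized Singular Value Thresholding (GSVT) operator $\mathbf{Prox}^\sigma_g(\cdot)$, and used it to minimize the penalty plus a smooth loss. Recent analyses such as (Shen et al. 2026) also treat that model.

Many low rank models have a constraint instead of a smooth loss:

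$$\min_{\mathbf X\in\mathbb R^{m\times n}}\ f(\mathbf X)=\sum_{i=1}^m g(\sigma_i(\mathbf X))\quad\text{s.t.}\quad \mathbf X\in\mathcal C=\{\mathbf X:\mathcal A(\mathbf X)=\mathbf b\},\tag{1}$$

where $m\le n$ and $\mathcal C\neq\emptyset$. For the nuclear norm, a standard solver is the inexact ALM (Lin, Chen, and Ma 2009). With GSVT and the projection $\Pi$ onto $\mathcal C$, it reads

$$\begin{aligned}\mathbf X_k&=\mathbf{Prox}^\sigma_{g/\mu_k}(\mathbf Z_{k-1}-\mathbf Y_{k-1}/\mu_k),\\ \mathbf Z_k&=\Pi(\mathbf X_k+\mathbf Y_{k-1}/\mu_k),\\ \mathbf Y_k&=\mathbf Y_{k-1}+\mu_k(\mathbf X_k-\mathbf Z_k).\end{aligned}\tag{2}$$

Lu et al. (2015) left the convergence of ALM for (1) as an open problem.

The iteration (2) is a special case of ADMM for minimizing $F=f+h$. With $\gamma_k=1/\mu_k$, ADMM is

$$\begin{aligned}x_k&=\mathbf{Prox}_{\gamma_kf}(z_{k-1}-\gamma_ky_{k-1}),\\ z_k&=\mathbf{Prox}_{\gamma_kh}(x_k+\gamma_ky_{k-1}),\\ y_k&=y_{k-1}+(x_k-z_k)/\gamma_k.\end{aligned}\tag{3}$$

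The standard nonconvex theory of ADMM (Li and Pong 2015; Hong, Luo, and Razaviyayn 2016; Wang, Yin, and Zeng 2019) requires a block with a Lipschitz gradient. This bounds $y_k-y_{k-1}$ by the primal step, so that the augmented Lagrangian decreases. No such block exists in (1), or in robust PCA.

Previous works avoid this difficulty in three ways.

- Some let $\mu_k$ grow fast. They then either prove only that successive iterates become close (Gu et al. 2017), or assume that $\mu_k(z_k-z_{k-1})\to0$ (Kang, Peng, and Cheng 2015). This assumption is the essential part of stationarity.
- Some assume a restricted strong convexity (Barber and Sidky 2024).
- Some change the method by adding a slack block (Jiang et al. 2019), a proximal center (Zhang and Luo 2020; Zeng, Yin, and Zhou 2022), or smoothing together with a growing penalty (Yuan 2025).

In this work we prove that (3) needs no modification when $f$ and $h$ are weakly convex and $h$ is Lipschitz. To our knowledge, this is the first proof that its KKT residuals vanish in this generality. It settles the question of Lu et al. (2015) for the inexact ALM with all the penalties above except the $\ell_p$-norm. Table 1 shows how the behavior depends on the penalty parameter. We also bound the iteration complexity and prove a matching lower bound for general Lipschitz weakly convex objectives.

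Table 1: Behavior of (2) with $\mu_k=\mu_1k^\alpha$, under Assumption 1 below.

| Exponent | Behavior | Further conditions |
|---|---|---|
| $\alpha=0$ | can circle forever, for all large $\mu_1$ | $g$ nonlinear |
| $0<\alpha\le1/2$ | KKT residuals tend to zero | bounded iterates, Łojasiewicz property |
| $1/2<\alpha\le1$ | KKT residuals tend to zero | none |
| $\alpha=1$ | $\mathbf X_k$ converges to a stationary point | bounded iterates, Łojasiewicz property |
| $\alpha>1$ | can stop at a nonstationary point | $g'>0$ |

## ALM with Generalized Singular Value Thresholding

### Problem Reformulation

**Assumption 1.** *$g:\mathbb R^+\to\mathbb R^+$ is concave, nondecreasing and differentiable, $g(0)=0$, and $g'$ is $\rho$-Lipschitz on $[0,\infty)$.*

The SCAD, Logarithm, MCP, Geman and Laplace penalties satisfy Assumption 1.

A function $\phi$ is *$\rho$-weakly convex* if $\phi+\frac\rho2\|\cdot\|^2$ is convex. Then, for $u\in\partial\phi(x)$ and $u'\in\partial\phi(x')$,

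$$\phi(w)\ge\phi(x)+\langle u,w-x\rangle-\tfrac\rho2\|w-x\|^2,\qquad\langle u-u',x-x'\rangle\ge-\rho\|x-x'\|^2.\tag{4}$$

If $\phi$ is also lower semicontinuous, $x_k\to x$ and $u_k\in\partial\phi(x_k)$ tends to $u$, then (4) gives $u\in\partial\phi(x)$ and $\phi(x_k)\to\phi(x)$.

We use the following result of Lewis (1995). If $\psi$ is convex and invariant under signed permutations, then $\psi\circ\boldsymbol\sigma$ is convex. Its subgradients at $\mathbf X$ are the matrices $\mathbf P\,\mathrm{Diag}(w)\mathbf Q^T$, where $w\in\partial\psi(\boldsymbol\sigma(\mathbf X))$ and $\mathbf P,\mathbf Q$ come from an SVD of $\mathbf X$. Under Assumption 1, $g(|t|)+\frac\rho2t^2$ is convex. Hence $f$ in (1) is $\rho$-weakly convex and $L$-Lipschitz with $L=g'(0)\sqrt m$.

Our analysis of (3) takes place in a Euclidean space, under the following assumption.

**Assumption 2.** *$f$ is proper, lower semicontinuous and $\rho$-weakly convex, with $\rho>0$. $h$ is $\rho$-weakly convex and $L$-Lipschitz. $F=f+h$ is bounded below.*

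We always take $\mu_k>\rho$, so the proximal steps are unique. A *KKT pair* is a pair $(x,y)$ with $-y\in\partial f(x)$ and $y\in\partial h(x)$. In this case $x$ is *stationary*, i.e., $0\in\partial F(x)$. Define the residuals

$$p_k=(z_{k-1}-z_k)/\gamma_k,\qquad q_k=y_k-y_{k-1}=(x_k-z_k)/\gamma_k.$$

The optimality conditions of the two proximal steps are

$$u_k:=p_k-y_k\in\partial f(x_k),\qquad y_k\in\partial h(z_k).\tag{5}$$

In particular, $\|y_k\|\le L$ for $k\ge1$.

For rates we use the gradient of the Moreau envelope, as in (Davis and Drusvyatskiy 2019):

$$\hat z=\arg\min_w F(w)+2\rho\|w-z\|^2,\qquad G(z)=4\rho(z-\hat z)\in\partial F(\hat z).$$

If $\|G(z)\|\le\varepsilon$, then $z$ lies within $\varepsilon/(4\rho)$ of a point with a subgradient of norm at most $\varepsilon$.

The indicator function of $\mathcal C$ is not Lipschitz, but it can be replaced by a function that is.

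**Lemma 1.** *Let $f$ be $\rho$-weakly convex and $L$-Lipschitz, let $\mathcal C$ be affine, and let $z_0\in\mathcal C$. Then (3) generates the same iterates for $h$ the indicator function of $\mathcal C$ and for $h=L\,\mathrm{dist}(\cdot,\mathcal C)$. The two problems have the same infimum, and the same $G$ on $\mathcal C$. Moreover, $\|z_k-z_{k-1}\|\le L\gamma_k$.*

*Proof.* Let $V$ be the subspace parallel to $\mathcal C$. For the indicator function, $p_k\in V$ and $y_k\in V^\perp$. Since $\|p_k-y_k\|=\|u_k\|\le L$, both have norm at most $L$. Thus $y_k$ is also a subgradient of $L\,\mathrm{dist}(\cdot,\mathcal C)$ at $z_k$, so $z_k$ solves the other proximal step too. The claims on the infimum and on $G$ follow from $f(w)+L\,\mathrm{dist}(w,\mathcal C)\ge f(\Pi w)$ and from $\|\Pi w-z\|\le\|w-z\|$ for $z\in\mathcal C$. □

So Assumption 2 covers (2). It also covers robust PCA with a data matrix $\mathbf D$ and a nonconvex sparse penalty $h(\mathbf Z)=\sum_{ij}g(|D_{ij}-Z_{ij}|)$.

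### Convergence of the Iterates

Let $\ell(x,z,y)=f(x)+h(z)+\langle y,x-z\rangle$. Its critical points are the triples $(x,x,y)$ with $(x,y)$ a KKT pair. We say that $\ell$ has the *Łojasiewicz property* if, near each critical point $w^*$,

$$|\ell(w)-\ell(w^*)|^\theta\le C\,\mathrm{dist}(0,\partial\ell(w))$$

for some $\theta\in(0,1)$ and some $C$. Every subanalytic function that has a closed domain and is continuous on it has this property (Bolte, Daniilidis, and Lewis 2007, Theorem 3.1). The five penalties above are piecewise analytic on $[0,\infty)$ and singular values are semialgebraic, so the property holds for them.

**Theorem 1.** *Let Assumption 2 hold. Let $\mu_k>\rho$ be nondecreasing, with $\mu_k\to\infty$ and $\sup_k(\mu_{k+1}-\mu_k)<\infty$. From any initial point, the iterates of (3) satisfy the following.*

*(1) If $\sum_k\mu_k^{-2}<\infty$, then $p_k\to0$ and $q_k\to0$, so every limit point of $(x_k,y_k)$ is a KKT pair. If $F$ is also coercive, the iterates are bounded.*

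*(2) If $\{x_k\}$ is bounded and $\ell$ has the Łojasiewicz property, then $p_k\to0$ and $q_k\to0$ even when $\sum_k\mu_k^{-2}=\infty$.*

*(3) If, in addition to the hypotheses of (2), $\inf_k\mu_k/k>0$, then $\sum_k\|z_k-z_{k-1}\|<\infty$, and $x_k$ and $z_k$ converge to a stationary point.*

The proofs of all theorems are in the supplementary material. For Theorem 1, the key is that we never bound the dual step by the primal step. The residual $p_k-q_k$ changes slowly and the multipliers are bounded, so the ascent caused by the dual steps almost cancels under summation by parts.

The Logarithm penalty is coercive, so Lemma 1 and Theorem 1 give the following.

**Corollary 1.** *Run (2) with $\mu_k=\mu_1k$, $\mu_1>\rho$ and $\mathbf Z_0\in\mathcal C$. For the Logarithm penalty and any affine constraint, $\mathbf X_k$ converges to a stationary point of (1). Every limit point of the bounded sequence $\mathbf Y_k$ is a Lagrange multiplier for it. The same holds for SCAD, MCP, Geman and Laplace whenever $\{\mathbf X_k\}$ is bounded.*

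### Penalty Parameters That Fail

The usual choice in practice is a geometric $\mu_k$. It forces the iterates to converge, but their limit need not be stationary. Lin, Chen, and Ma (2009) made this observation in the convex case.

**Proposition 1.** *Let $g$ satisfy Assumption 1 with $g'>0$, and let $\sum_k1/\mu_k<\infty$. There is an instance of (1) on which (2) converges to a nonstationary point from some initial point.*

*Proof.* Take $\mathcal C=\{(1,s):s\in\mathbb R\}\subset\mathbb R^{1\times2}$. The objective $g(\sqrt{1+s^2})$ is stationary only at $s=0$. By Lemma 1, $\mathbf Z_k$ travels a total distance of at most $L\sum_k\gamma_k$. Start farther away than this. □

With a smooth block, every sufficiently large fixed penalty works. This is false for (1), even if "sufficiently large" may depend on the instance.

**Theorem 2.** *Let $g$ satisfy Assumption 1 and not be linear. There is an affine set $\mathcal C\subset\mathbb R^{8\times8}$ with the following property. For every sufficiently large $\mu$, the iteration (2) with $\mu_k\equiv\mu$ has an initial point from which the iterates are bounded and $\|G(\mathbf Z_k)\|$ is independent of $k$ and of exact order $1/\mu$. In particular, no limit point of $\mathbf Z_k$ is stationary.*

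## Iteration Complexity

### An Upper Bound for ADMM

**Theorem 3.** *Let Assumption 2 hold, $\Delta=F(z_0)-\inf F<\infty$, $\|y_0\|\le L$ and $16\rho\le\mu_1\le\mu_2\le\cdots$. There is an absolute constant $C$ such that, for all $K$,*

$$\sum_{k=1}^K\gamma_k\|G(z_k)\|^2\le C\Big(\Delta+\rho L^2\gamma_1^2+\rho^2L^2\sum_{k=1}^K\gamma_k^3\Big).\tag{6}$$

Thus $\liminf_k\|G(z_k)\|=0$ whenever $\mu_k\to\infty$ and $\sum_k1/\mu_k=\infty$. For $\mu_k=\mu_1k^{1/3}$, we get $\min_{k\le K}\|G(z_k)\|=O(K^{-1/3}\sqrt{\log K})$. For a fixed $\mu$, (6) leaves an error of order $1/\mu$, which Theorem 2 shows is attained.

**Corollary 2.** *In Theorem 3, let $0<\varepsilon\le L$ and $\mu_k\equiv C_1\rho L/\varepsilon$. Then $\|G(z_k)\|\le\varepsilon$ for some $0\le k\le\lceil C_2\rho L\Delta/\varepsilon^3\rceil$. Here $C_1$ and $C_2$ are absolute constants.*

*Proof.* Strong convexity of the problem defining $\hat z_0$ gives $\|G(z_0)\|^2\le16\rho\Delta/3$. So either $k=0$ works, or $\rho L^2\gamma_1^2\le\Delta$ when $C_1\ge16$. In the second case, divide (6) by $K\gamma_1$. The last term is at most $\varepsilon^2/2$ for a large $C_1$, and the others total at most $\varepsilon^2/2$ for a large $C_2$. □

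The analysis of Davis and Drusvyatskiy (2019) for subgradient methods has $\sum\gamma_k^2$ in place of $\sum\gamma_k^3$, and gives $O(\varepsilon^{-4})$. The order $\varepsilon^{-3}$, up to logarithms, has been reached under related assumptions and stationarity measures by other algorithms. These use inner loops (Drusvyatskiy and Paquette 2019), smoothing (Böhm and Wright 2021; Yuan 2025), or an explicit gradient step (Yurtsever, Mangalick, and Sra 2021). Corollary 2 obtains it for (3) itself.

### A Lower Bound for Deterministic Methods

Consider minimizing $f$ over a linear subspace $\mathcal C$. A *query* $(w,\gamma)$, with $0<\gamma<1/\rho$, returns $f(w)$, $\mathbf{Prox}_{\gamma f}(w)$ and $\Pi(w)$. The output of an algorithm counts as a query point. One iteration of ADMM uses two queries.

**Theorem 4.** *Let $L^2\ge\rho\Delta>0$ and $0<\varepsilon\le\sqrt{\rho\Delta}/128$. For every deterministic algorithm, there are a Euclidean space, a subspace $\mathcal C$, and a $\rho$-weakly convex, $L$-Lipschitz function $f$ with $f(0)-\inf_{\mathcal C}f\le\Delta$, such that $\|G(w)\|>\varepsilon$ at each of the first $c\rho L\Delta/\varepsilon^3$ query points. Here $c>0$ is an absolute constant.*

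By Lemma 1 and Corollary 2, ADMM is optimal on this class in all four parameters, up to an absolute constant. The hard function in the proof is not a singular value penalty, so we do not claim optimality on the smaller class (1).

## Conclusions

This paper proved that the inexact ALM with GSVT reaches KKT points of (1) under Assumption 1 and the conditions of Theorem 1. The penalty parameter must grow, but slowly, and $\mu_k=\mu_1k$ is a safe choice. The same analysis applies to ADMM with two nonsmooth weakly convex blocks, the second one Lipschitz, and gives an optimal iteration bound. The guarantees concern stationarity and not global optimality. The $\ell_p$-norm is neither Lipschitz nor weakly convex, and that case remains open.

# Supplementary Material

Dividing $f$, $h$, $y_k$ and $\mu_k$ by $\rho$ does not change $x_k$ or $z_k$. So we set $\rho=1$ in Sections 1 and 3.

## 1 Proof of Theorem 1

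Throughout, $k$ is large, and constants are independent of $k$. The bounded increments of $\mu_k$ give $\sum_k\gamma_k=\infty$ and $\tau_k:=\gamma_{k-1}/\gamma_k=1+O(\gamma_k)$. Put

$$v_k=p_k-q_k,\qquad\delta_k=\|v_k-v_{k-1}\|,\qquad\nu_k=\|v_k\|^2+\|v_{k-1}\|^2\le3\|v_k\|^2+2\delta_k^2.$$

### 1.1 The Residual Changes Slowly

Applying (4) to $h$ at $z_k$ and $z_{k-1}$ gives

$$\langle p_k,q_k\rangle\le\gamma_k\|p_k\|^2,\qquad\text{hence}\qquad\|p_k\|^2+\|q_k\|^2\le2\|v_k\|^2.\tag{7}$$

By the definitions,

$$x_{k-1}-x_k=\gamma_k(v_k+\tau_kq_{k-1}),\qquad u_k-u_{k-1}=v_k-p_{k-1}.$$

Applying (4) to $f$, and replacing $\tau_k$ by $1$, gives

$$\langle v_k-p_{k-1},v_k+q_{k-1}\rangle\le C\gamma_k\nu_k.$$

The left side equals $\langle v_k,v_k-v_{k-1}\rangle-\langle p_{k-1},q_{k-1}\rangle$. By (7), there is a constant $C_0$ with

$$\|v_k\|^2-\|v_{k-1}\|^2+\delta_k^2\le C_0\gamma_k\nu_k.\tag{8}$$

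In particular,

$$\|v_k\|^2\le(1+C\gamma_k)\|v_{k-1}\|^2.\tag{9}$$

For convex blocks and a fixed penalty, this is the residual monotonicity of He and Yuan (2015).

### 1.2 A Lyapunov Function

Let $\Phi_k=f(x_k)+h(z_k)$ and $\ell_k=\ell(x_k,z_k,y_k)=\Phi_k+\gamma_k\langle y_k,q_k\rangle$. By (4) and (5),

$$\begin{aligned}\Phi_{k-1}-\Phi_k&\ge\gamma_k\langle p_k-y_k,v_k+\tau_kq_{k-1}\rangle+\gamma_k\langle y_k,p_k\rangle-C\gamma_k^2\nu_k\\&=\gamma_k\langle p_k,v_k+\tau_kq_{k-1}\rangle+\langle y_k,\gamma_kq_k-\gamma_{k-1}q_{k-1}\rangle-C\gamma_k^2\nu_k.\end{aligned}$$

Using $y_k=y_{k-1}+q_k$ and $p_k=v_k+q_k$, we get

$$\begin{aligned}\ell_{k-1}-\ell_k&\ge\gamma_k\langle v_k,p_k\rangle+\gamma_{k-1}\langle v_k,q_{k-1}\rangle-C\gamma_k^2\nu_k\\&\ge\gamma_k\|v_k\|^2+\gamma_k\langle v_k,q_k+q_{k-1}\rangle-C\gamma_k^2\nu_k.\end{aligned}\tag{10}$$

Let $\bar y_k=y_k+y_{k-1}$. Then $\|\bar y_k\|\le2L$ and $q_k+q_{k-1}=\bar y_k-\bar y_{k-1}$. Therefore

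$$\gamma_k\langle v_k,q_k+q_{k-1}\rangle\ge\gamma_k\langle v_k,\bar y_k\rangle-\gamma_{k-1}\langle v_{k-1},\bar y_{k-1}\rangle-2L\gamma_k\delta_k-C\gamma_k^2(\nu_k+1).\tag{11}$$

Set $\eta=1/(12C_0)$ and

$$H_k=\ell_k+\gamma_k\langle v_k,\bar y_k\rangle+\eta\|v_k\|^2.$$

Combining (10), (11) and $\eta$ times (8) gives

$$H_k-H_{k-1}\le-\gamma_k\|v_k\|^2+2L\gamma_k\delta_k-\eta\delta_k^2+(\gamma_k/12+C\gamma_k^2)\nu_k+C\gamma_k^2.$$

For large $k$, the term with $\nu_k$ is at most $\frac12\gamma_k\|v_k\|^2+\frac\eta2\delta_k^2$. Also, $2L\gamma_k\delta_k-\frac\eta2\delta_k^2\le2L^2\gamma_k^2/\eta$. Hence, for a constant $C_*>0$,

$$H_k\le H_{k-1}-\tfrac12\gamma_k\|v_k\|^2+C_*\gamma_k^2.\tag{12}$$

Since $h$ is Lipschitz,

$$\big|H_k-F(x_k)-\eta\|v_k\|^2\big|\le C\gamma_k\|v_k\|,\qquad\text{so}\qquad H_k\ge F(x_k)-C\gamma_k^2.\tag{13}$$

**If $H_k$ converges, then $v_k\to0$.** For large $k$, choose $j<k$ with $1\le\sum_{i=j}^k\gamma_i\le2$. Then $j\to\infty$ as $k\to\infty$. By (9) and (12),

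$$\|v_k\|^2\le C\sum_{i=j}^k\gamma_i\|v_i\|^2\le2C\,(H_{j-1}-H_k+2C_*\gamma_j)\to0.$$

By (7), $p_k$ and $q_k$ then tend to zero. By (5), all limit points of $(x_k,y_k)$ are KKT pairs.

### 1.3 The Three Claims

(1) By (12) and (13), $H_k+C_*\sum_{j>k}\gamma_j^2$ is eventually nonincreasing and is bounded below. So $H_k$ converges. By (13), $F(x_k)$ is bounded above, so the iterates are bounded when $F$ is coercive.

(2) If $\|v_k\|\le1$, then $u_k$ is bounded, so (4) bounds $f(x_k)$ and $H_k$ from above. If $\|v_k\|>1$, then $H_k\le H_{k-1}$ by (12). Thus $H_k$ is bounded.

By the Łojasiewicz property, critical points close to a given critical point have the same value. So $\ell$ has finitely many critical values on the closure of the set of iterates.

Suppose that $H_k$ does not converge. Choose an interval $J=[c_1,c_2]$, with $\liminf H_k<c_1<c_2<\limsup H_k$, that contains none of these values. For large $k$ with $H_k\in J$, the norm $\|v_k\|$ is bounded away from zero. Otherwise a subsequence would converge to a critical point whose value lies in $J$, by (13). So, by (12), $H_k\in J$ implies $H_k<H_{k-1}$ for large $k$.

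On the other hand, $H_{k-1}<c_1\le H_k$ holds infinitely often. For large such $k$, (12) gives $H_k\le c_1+C_*\gamma_k^2\le c_2$. This is a contradiction, so $H_k$ converges.

(3) We use the Łojasiewicz argument with a tail correction for diminishing steps, as in (Li, Milzarek, and Qiu 2023). Let $H_\infty=\lim H_k=\lim\ell_k$ and

$$E_k=H_k-H_\infty+2C_*\sum_{j>k}\gamma_j^2.$$

By (12), $E_k$ decreases strictly to $0$, and $E_{k-1}-E_k\ge\frac12\gamma_k\|v_k\|^2$.

The limit points of $(x_k,z_k,y_k)$ form a compact set of critical points with value $H_\infty$. Also, $(p_k,0,\gamma_kq_k)\in\partial\ell(x_k,z_k,y_k)$. A finite covering therefore gives $\theta\in[1/2,1)$ with $|\ell_k-H_\infty|^\theta\le C\|v_k\|$ for large $k$.

Since $\gamma_k=O(1/k)$, we have $E_k\le|\ell_k-H_\infty|+C(\|v_k\|^2+1/k)$. Hence $E_{k-1}^\theta\le Cw_k$, where $w_k=\|v_{k-1}\|+k^{-\theta}$. By the concavity of $t^{1-\theta}$,

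$$\gamma_k\|v_k\|^2/w_k\le C\big(E_{k-1}^{1-\theta}-E_k^{1-\theta}\big).$$

Since $2\|v_k\|\le\|v_k\|^2/w_k+w_k$, it follows that

$$2\gamma_k\|v_k\|\le C\big(E_{k-1}^{1-\theta}-E_k^{1-\theta}\big)+\gamma_{k-1}\|v_{k-1}\|+\gamma_kk^{-\theta}.$$

Summing gives $\sum_k\gamma_k\|v_k\|<\infty$. By (7), $\sum_k\|z_k-z_{k-1}\|<\infty$. Finally, $x_k-z_k=\gamma_kq_k\to0$. □

## 2 Proof of Theorem 2

We construct an orbit that rotates around a strict local minimizer.

### 2.1 The Instance

Represent a complex $4\times4$ matrix as a real $8\times8$ matrix. This repeats each singular value and doubles inner products, and a complex SVD becomes a real one. So we may compute with complex matrices and the inner product $\mathrm{Re}\,\mathrm{Tr}(\mathbf X^*\mathbf X')$.

Since $g$ is not linear, there are $0<\sigma'<\sigma$ with $g'(\sigma')>g'(\sigma)$. Put

$$A_0=\frac{g'(\sigma)}\sigma\ge0,\qquad B_0=\frac{g'(0)}\sigma>0,\qquad E_0=\frac{g'(\sigma)-g'(\sigma')}{\sigma-\sigma'}<0.$$

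Choose $\kappa>0$ with $A_0+\kappa^2E_0=-B_0/2$. For $\xi,\zeta,\eta\in\mathbb C$, let

$$\mathbf X(\xi,\zeta,\eta)=\mathbf M\oplus\mathbf N=\begin{bmatrix}\sigma&a\\a&\eta\end{bmatrix}\oplus\begin{bmatrix}\sigma&b\\\bar b&\sigma'\end{bmatrix},\qquad a=\xi-\kappa\zeta,\quad b=\kappa\xi+\zeta.$$

Take $\mathcal C=\{\mathbf X(\xi,0,0):\xi\in\mathbb C\}$ and $\mathbf X^\circ=\mathbf X(0,0,0)$. Let $V$ be the subspace parallel to $\mathcal C$. Then $\Pi\mathbf X(\xi,\zeta,\eta)=\mathbf X(\xi,0,0)$.

Let $\xi,\zeta,\eta$ be small, with $\det\mathbf M\ne0$. Then $f$ has a unique subgradient $\mathbf U$ at $\mathbf X$. Let $s_1>s_2$ be the singular values of $\mathbf M$. The first block of $\mathbf U$ is $A\mathbf M+B|\det\mathbf M|(\mathbf M^*)^{-1}$, where

$$A=\frac{s_1g'(s_1)-s_2g'(s_2)}{s_1^2-s_2^2},\qquad B=\frac{s_1g'(s_2)-s_2g'(s_1)}{s_1^2-s_2^2}.$$

This formula is checked directly in the singular bases of $\mathbf M$. The second block is the matrix function $g'(\mathbf N)$. Let $E$ be the divided difference of $g'$ at the eigenvalues of $\mathbf N$, and let $\chi=\det\mathbf M/|\det\mathbf M|$. The entries of $\mathbf U$ in the positions of $a$, $b$ and $\eta$ are

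$$U_a=Aa-B\chi\bar a,\qquad U_b=Eb,\qquad U_\eta=A\eta+B\sigma\chi.$$

The first block is symmetric and the second is Hermitian. As $\mathbf X\to\mathbf X^\circ$, we have $(A,B,E)\to(A_0,B_0,E_0)$.

On $\mathcal C$ we have $\chi\bar\xi=-\xi$. So the gradient of $f|_{\mathcal C}$ has $\xi$-coordinate

$$\frac{U_a+\kappa U_b}{1+\kappa^2}=\frac{B_0/2+o(1)}{1+\kappa^2}\,\xi.$$

Thus $\mathbf X^\circ$ is a strict local minimizer. The map $\mathbf Z\mapsto\hat{\mathbf Z}$ is Lipschitz and fixes $\mathbf X^\circ$, and $G(\mathbf Z)$ is the gradient of $f|_{\mathcal C}$ at $\hat{\mathbf Z}$. Since $\mathbf Z=\hat{\mathbf Z}+G(\mathbf Z)/(4\rho)$, it follows that

$$\|G(\mathbf Z)\|\asymp\|\mathbf Z-\mathbf X^\circ\|\quad\text{for }\mathbf Z\in\mathcal C\text{ near }\mathbf X^\circ.\tag{14}$$

### 2.2 The Rotating Orbit

For $\mathbf D=\mathrm{Diag}(1,e^{i\omega})$, let $R(\mathbf M\oplus\mathbf N)=\mathbf{DMD}\oplus\mathbf D^*\mathbf{ND}$. This isometry preserves $f$ and $\mathcal C$. It multiplies $\xi$ and $\zeta$ by $e^{i\omega}$ and $\eta$ by $e^{2i\omega}$, and it fixes the other three diagonal entries.

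With $\gamma=1/\mu$, we look for an orbit

$$\mathbf X_k=R^k\mathbf X,\qquad\mathbf Z_k=\Pi\mathbf X_k,\qquad\mathbf Y_k=-R^kP_{V^\perp}\mathbf U.$$

The GSVT subproblem is strongly convex, so its optimality condition is sufficient. Hence this orbit satisfies (2) provided that

$$\mathbf Z_{k-1}-\mathbf Z_k=\gamma R^kP_V\mathbf U,\qquad\mathbf X_k-\mathbf Z_k=\gamma(\mathbf Y_k-\mathbf Y_{k-1}).$$

These conditions hold trivially on the three fixed entries. On the other entries they read

$$\begin{aligned}(1-e^{-i\omega})\xi&=-\gamma(U_a+\kappa U_b)/(1+\kappa^2),\\\zeta&=-\gamma(1-e^{-i\omega})(U_b-\kappa U_a)/(1+\kappa^2),\\\eta&=-\gamma(1-e^{-2i\omega})U_\eta.\end{aligned}\tag{15}$$

Substitute $\xi=\gamma r$, $\zeta=\gamma\tilde\zeta$, $\omega=\gamma\tilde\omega$ and $\sigma\eta-a^2=\gamma^2t\chi$, with $r,t>0$ and $|\chi|=1$. There are six real unknowns. Divide the three equations by $\gamma^2$, $\gamma$ and $\gamma^2$. As $\gamma\to0$, they converge locally uniformly to a smooth system.

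The second limiting equation is $\tilde\zeta=0$. With $\tilde\zeta=0$, the other two become

$$i(1+\kappa^2)\tilde\omega=B_0(\chi+\tfrac12),\qquad t+r^2\bar\chi+2i\tilde\omega B_0\sigma^2=0.$$

They have the solution

$$\chi=e^{2\pi i/3},\qquad\tilde\omega=\frac{\sqrt3B_0}{2(1+\kappa^2)},\qquad r^2=\frac{4\tilde\omega B_0\sigma^2}{\sqrt3},\qquad t=\frac{r^2}2.$$

At this solution the Jacobian is block triangular in $\tilde\zeta$, $(\tilde\omega,\arg\chi)$ and $(t,r)$. Its diagonal blocks are invertible because $\chi$ is not real. By Brouwer's theorem, a nondegenerate zero persists under small continuous perturbations.

So (15) has a solution near this one for every small $\gamma$. Along its orbit, $\|\mathbf Z_k-\mathbf X^\circ\|\asymp\gamma$, and $\|G(\mathbf Z_k)\|$ is constant by symmetry. Now apply (14). □

## 3 Proof of Theorem 3

Here $C$ denotes absolute constants. We compare the iterates with their own moving averages. Zhang and Luo (2020) use such an average inside their algorithm, whereas here it appears only in the proof.

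### 3.1 Moving Averages

Let $\beta_k=8\gamma_k\le1/2$, $\gamma_0=\gamma_1$, $a_0=b_0=z_0$, and

$$a_k=(1-\beta_k)a_{k-1}+\beta_kx_k,\qquad b_k=(1-\beta_k)b_{k-1}+\beta_kz_k,\qquad d_k=a_k-b_k.$$

Since $\|x_k-z_k\|\le2\gamma_kL$, we have $\|d_k\|\le L$. The averages are in fact much closer than $x_k$ and $z_k$. With $\Gamma=\gamma_1^2+\sum_{k\le K}\gamma_k^3$, we claim that

$$\|d_K\|+\sum_{k\le K}\beta_k\|d_{k-1}\|\le CL\Gamma.\tag{16}$$

Indeed, $d_k=(1-\beta_k)d_{k-1}+8\gamma_k^2(y_k-y_{k-1})$. So $c_k=d_k-8\gamma_k^2y_k$ satisfies

$$c_k=(1-\beta_k)c_{k-1}+8\big[(1-\beta_k)\gamma_{k-1}^2-\gamma_k^2\big]y_{k-1}.$$

Therefore

$$\|c_k\|-\|c_{k-1}\|+\beta_k\|c_{k-1}\|\le8L(\gamma_{k-1}^2-\gamma_k^2+\beta_k\gamma_k^2).$$

Summing this and using $\|d_k\|\le\|c_k\|+8\gamma_k^2L$ proves (16).

Put $\Phi_k=f(x_k)+h(z_k)$ and $\Psi_k=f(a_k)+h(b_k)$, so that $|\Psi_k-F(a_k)|\le L\|d_k\|$. Also put

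$$\xi_k=x_k-a_{k-1},\qquad e_k=z_k-a_{k-1},\qquad R_k=\|\xi_k\|^2+\|e_k\|^2.$$

By weak convexity,

$$\begin{aligned}\Psi_k-\Psi_{k-1}&\le\beta_k(\Phi_k-\Psi_{k-1})+\tfrac{\beta_k}2\big(\|\xi_k\|^2+\|e_k+d_{k-1}\|^2\big)\\&\le\beta_k\big(\Phi_k-F(a_{k-1})+R_k+2L\|d_{k-1}\|\big).\end{aligned}\tag{17}$$

### 3.2 One Step of ADMM

For $w\in\mathrm{dom}f$, let $S_k(w)=\|x_k-w\|^2+\|z_k-w\|^2$. By (4) and (5),

$$\Phi_k-F(w)\le\langle p_k,z_k-w\rangle+\gamma_k\langle p_k,q_k\rangle-\gamma_k\langle y_k,q_k\rangle+\tfrac12S_k(w).$$

Multiplying by $2\gamma_k$ and expanding the inner products gives

$$\begin{aligned}2\gamma_k(\Phi_k-F(w))\le{}&\|z_{k-1}-w\|^2-\|z_k-w\|^2+\gamma_k^2\big(\|y_{k-1}\|^2-\|y_k\|^2\big)\\&-\gamma_k^2\|p_k-q_k\|^2+\gamma_kS_k(w).\end{aligned}$$

Define $W_k(w)=\Psi_k+4\|z_k-w\|^2+4\gamma_k^2\|y_k\|^2$. Add four times the last inequality to (17). Since $\gamma_k\le\gamma_{k-1}$,

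$$W_k(w)\le W_{k-1}(w)+\beta_k\big[F(w)-F(a_{k-1})+R_k+\tfrac12S_k(w)+2L\|d_{k-1}\|\big].\tag{18}$$

Note that $W_K(w)\ge\inf F-L\|d_K\|$ for every $w$.

### 3.3 Two Comparison Points

First take $w=a_{k-1}$, so that $S_k(w)=R_k$. Since $a_k-a_{k-1}=\beta_k\xi_k$ and $\|\xi_k-e_k\|\le2\gamma_kL$,

$$\begin{aligned}W_k(a_k)-W_k(a_{k-1})&=4\beta_k\big(\|\xi_k-e_k\|^2-\|e_k\|^2-(1-\beta_k)\|\xi_k\|^2\big)\\&\le16\beta_k\gamma_k^2L^2-2\beta_kR_k.\end{aligned}$$

Together with (18), this gives

$$W_k(a_k)\le W_{k-1}(a_{k-1})-\tfrac12\beta_kR_k+16\beta_k\gamma_k^2L^2+2\beta_kL\|d_{k-1}\|.$$

Summing and using (16), we obtain

$$\sum_{k\le K}\beta_kR_k\le C(\Delta+L^2\Gamma).\tag{19}$$

Next take $w=\hat a_{k-1}$, and put $\delta_k=\|a_{k-1}-\hat a_{k-1}\|$. The function $F+2\|\cdot-a\|^2$ is $2$-strongly convex. Hence $F(\hat a_{k-1})\le F(a_{k-1})-3\delta_k^2$, and the map $a\mapsto\hat a$ is $2$-Lipschitz. Also $\frac12S_k(w)\le R_k+2\delta_k^2$. So the bracket in (18) is at most $-\delta_k^2+2R_k+2L\|d_{k-1}\|$.

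Since $\|\hat a_k-\hat a_{k-1}\|\le2\beta_k\|\xi_k\|$,

$$W_k(\hat a_k)-W_k(\hat a_{k-1})\le16\beta_k\|\xi_k\|(\|e_k\|+\delta_k)+16\beta_k^2\|\xi_k\|^2\le\tfrac12\beta_k\delta_k^2+C\beta_kR_k.$$

Therefore

$$W_k(\hat a_k)\le W_{k-1}(\hat a_{k-1})-\tfrac12\beta_k\delta_k^2+C\beta_kR_k+2\beta_kL\|d_{k-1}\|.$$

We have $\|z_0-\hat a_0\|^2\le\Delta/3$. Summing and using (16) and (19) gives $\sum_{k\le K}\beta_k\delta_k^2\le C(\Delta+L^2\Gamma)$.

Finally, $\|G(z_k)\|\le4(\delta_k+3\|e_k\|)$. This proves (6) for $\rho=1$, and rescaling gives the general case. □

## 4 Proof of Theorem 4

We use a chain function and a resisting oracle as in (Carmon et al. 2020). The chain is split into alternating pairs as in (Woodworth and Srebro 2016), and each link is stretched into a path as in (Lu and De Sa 2021). The further difficulty is to enforce all the paths with one Lipschitz term, which we do by a monotonicity argument.

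### 4.1 The Hard Instance

Let $T\ge2$, let $m\ge4$ be even, and let $N=mT$. Order the coordinates $x_{ij}$ of $\mathbb R^N$, with $i\le T$ and $j\le m$, lexicographically. Put $\xi_{ij}=x_{ij}$ for $j\in\{1,m\}$, and $\xi_{ij}=\sqrt m\,x_{ij}$ otherwise. Write $s_i=x_{i1}$, $t_i=x_{im}$ and $t_0=1$.

Let $a(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Let $b(s)=a((s+1)/3)$, so that $b'\ge4/9$ on $[0,1]$. Let $Dx$ be the vector of the differences $x_{ij}-x_{i,j+1}$ over all $i$ and all even $j<m$. Define

$$\mathcal C=\{x:\xi_{ij}=\xi_{i,j+1}\text{ for all }i\text{ and all odd }j\},$$

$$f(x)=m\|Dx\|+\sum_{i=1}^T\big[\max(-s_i,0)-a(t_{i-1})b(s_i)\big].$$

The summands depend on disjoint coordinates and are nonincreasing in each of them. We have $0\le a'\le3/2$ and $|a''|\le6$ almost everywhere. So $f$ is $7$-weakly convex and $(2m+3\sqrt T)$-Lipschitz, and $f(0)-\inf f\le T$.

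**Lemma 2.** *Take $\rho=7$. If $z\in\mathbb R^N$ has $s_T=0$, then $\|G(z)\|\ge1/4$.*

*Proof.* Let $x=\hat z\in\mathcal C$. If $x$ has $s_T\ge1$, then $\|G(z)\|=28\|z-x\|\ge28$. So assume $s_T<1$. Since $G(z)\in\partial F(x)$, it suffices to find a nonzero $d\in\mathcal C$ with $f'(x;d)\le-\|d\|/4$. Note that a block whose $\xi$-coordinates are at most $r$ in absolute value has norm at most $\sqrt3\,r$.

Case 1: $Dx\ne0$. Let $d$ have $\xi$-coordinates $\max_l\xi_{il}-\xi_{ij}$. Then $d\in\mathcal C$, $d\ge0$ and $Dd=-Dx$. By monotonicity of the summands, $f'(x;d)\le-m\|Dx\|$. By the Cauchy–Schwarz inequality, the $\xi$-coordinates of $d$ in block $i$ are at most $m\|(Dx)_i\|$. So $\|d\|\le\sqrt3\,m\|Dx\|$, as required.

Case 2: $Dx=0$. Then $\xi$ is constant on each block. Let $i$ be the first block with $s_i<1$, so that $a(t_{i-1})=1$. Let $d$ have $\xi$-coordinates $1$ on this block and $0$ elsewhere. Then $f'(x;d)\le-1$ if $s_i<0$, and $f'(x;d)\le-4/9$ if $0\le s_i<1$. Since $\|d\|\le\sqrt3$ and $4/9>\sqrt3/4$, the claim follows. □

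**Lemma 3.** *Let $n<N$ and $0<\gamma<1/7$. If $w$ vanishes after coordinate $n$, then $\Pi(w)$ and $\mathbf{Prox}_{\gamma f}(w)$ vanish after coordinate $n+1$.*

*Proof.* The projection acts separately on the pairs $(1,2),(3,4),\ldots$, which proves the first claim.

The differences in $Dx$, and the summands of $f$ with $i\ge2$, use the pairs $(2,3),(4,5),\ldots$. Let $n'\in\{n,n+1\}$ be odd, and let $S$ be the span of the first $n'$ coordinates. Each of these pairs lies entirely inside or entirely outside $S$. Since $a(t)=O(t^2)$, we get $f'(x;d)\ge f'(x;P_Sd)$ for all $x\in S$ and all $d$.

Hence the minimizer of the proximal objective over $S$ is stationary in $\mathbb R^N$. That objective is strongly convex, so this point is $\mathbf{Prox}_{\gamma f}(w)$. □

### 4.2 The Resisting Oracle

Work in $\mathbb R^{2N}$ with the function $f(O^Tw)$ and the subspace $\{w:O^Tw\in\mathcal C\}$, where $O$ has orthonormal columns $o_1,\ldots,o_N$. The proximal map and the projection both have the form

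$$w\mapsto w+O\big(P(O^Tw)-O^Tw\big),$$

where $P$ is the corresponding map on $\mathbb R^N$. The gradient of the Moreau envelope is $O\,G(O^Tw)$.

After the $k$-th query point $w_k$ is chosen, pick $o_k$ orthogonal to $o_1,\ldots,o_{k-1}$ and to $w_1,\ldots,w_k$. Then $O^Tw_k$ vanishes after coordinate $k-1$. By Lemma 3, the answer to this query depends only on $o_1,\ldots,o_k$, so the construction is consistent. For $k\le m(T-1)+1$, the point $O^Tw_k$ has $s_T=0$, and Lemma 2 applies.

Finally, replace $f(x)$ by $\frac{448\varepsilon^2}\rho f\big(\frac{\rho x}{56\varepsilon}\big)$, and choose

$$T=\Big\lfloor\frac{\rho\Delta}{2304\,\varepsilon^2}\Big\rfloor\ge2,\qquad m=2\Big\lfloor\frac L{64\,\varepsilon}\Big\rfloor\ge4.$$

The new function is $\rho$-weakly convex. Its Lipschitz constant is at most $8\varepsilon(2m+3\sqrt T)\le L$, and its initial gap is at most $448\varepsilon^2T/\rho\le\Delta$. The bound of Lemma 2 becomes $\|G\|\ge2\varepsilon$. Since $m(T-1)\ge c\rho L\Delta/\varepsilon^3$, the proof is complete. □
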